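# Exact Localization up to the Counting Limit with Random Illumination and an Under-Resolved Aperture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider point scatterers probed by $p$ random phase illuminations and observed by $n$ sensors whose aperture is too small to resolve the pixel grid. Known guarantees for this system stop a logarithmic factor short of the number $m=np$ of data. We remove the logarithm and obtain the optimal constant. A polynomial-time thresholding method exactly localizes $s\le(1-\varepsilon)m$ evenly spread objects of comparable strength among $N$ pixels, with up to $(1-\varepsilon)p$ objects in every Rayleigh cell. It suffices that the amplitudes exceed the noise level by the factor $C\sqrt{\log N}\,(eN/m)^{Cs/m}$, and both factors in this expression are necessary for any method, up to the value of $C$. For amplitudes $\pm1$ and $s=N^{o(1)}$, a second polynomial-time method attains the Shannon limit $m\log(1+\mathrm{SNR})\sim s\log N$ with the sharp constant.

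## 1. Introduction

An aperture of width $A$, observing a plane at distance $z_0$ with wavelength $\lambda$, blurs all detail finer than the Rayleigh length $\lambda z_0/A$. For pixels of size $\ell$, the superresolution factor is
$$F=\frac{\lambda z_0}{A\ell}.\tag{1}$$
A *Rayleigh cell* is a square whose side is one Rayleigh length. It contains about $F^2$ pixels but yields only about one datum per exposure. We ask how many point objects per cell can be localized exactly from $p$ exposures, at what noise level, and whether this can be done efficiently.

The data model is
$$Y=\Phi X+E,\qquad E\sim \mathrm{CN}(0,\sigma^2I),\tag{2}$$
where $\Phi$ is $m\times N$ with unit columns, and the object $X$ has support $S$ of size $s$. Fannjiang [11] proposed to generate $\Phi$ from $p$ random phase illuminations and $n$ sensors, with the aim of localizing $s=O(m)$ objects below the Rayleigh length. His guarantee for the Lasso, for randomly placed objects with amplitudes at least $X_{\min}$, requires
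$$s\le \frac{c\,m}{\log N},\qquad X_{\min}>8\sigma\sqrt{2\log N}.\tag{3}$$

There are two obstructions to improving (3). If $s>m$, the amplitudes are undetermined even when $S$ is given. The second obstruction is the following standard bound.

**Proposition 1.** *Let $S$ be uniformly random, let the nonzero $X_j$ be independent random signs, and put $\mathrm{SNR}=s/(m\sigma^2)$. If some method finds $S$ with probability $\pi_0$, then*
$$m\log(1+\mathrm{SNR})\ge \pi_0\, s\log(N/s)-\log 2.\tag{4}$$

Indeed, $\mathbb E\|\Phi X\|_2^2=s$ for each $\Phi$, so the left side bounds the mutual information between $X$ and $Y$, and Fano's inequality applies.

For $s\le m\le N/2$, reliable localization therefore requires $1+X_{\min}^2/\sigma^2\gtrsim(N/m)^{cs/m}$. Revealing all objects but one shows that it also requires $X_{\min}\gtrsim\sigma\sqrt{\log N}$.

We show that, in the under-resolved regime, these are the only obstructions. For random objects of comparable strength, a polynomial-time method succeeds when
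$$s\le(1-\varepsilon)m,\qquad X_{\min}\ge C\sigma\sqrt{\log N}\,(eN/m)^{Cs/m}.\tag{5}$$
We need $p\ge C\log^2N$ and an empty margin of $C\log N$ Rayleigh lengths beside the object (Corollary 1). At $s\asymp m/\log N$, condition (5) reduces to (3) up to constants. The underlying Theorem 1 applies to deterministic objects. Theorem 2 shows that (4) itself is attained when $\log s=o(\log N)$.

We now compare these results with earlier work. Later guarantees for random masks and multi-sensor systems [1, 6] also lose logarithmic factors. For the Lasso with Gaussian matrices the loss is unavoidable [22]. With a single illumination, the noise in sparse superresolution is amplified by a power of $F$ whose exponent is proportional to the number of objects per cell [8]. In Theorem 1 that number is divided by $p$.

The closest work is on *spatial coupling*. Krzakala et al. [16] discovered, and Donoho, Javanmard and Montanari [9] proved, that message passing reaches $m\approx s$ for Gaussian matrices with a designed band of variances. That theorem is asymptotic, concerns linear sparsity and mean square error, and uses the distribution of the amplitudes. Javanmard and Montanari [14] pointed out that such matrices are hard to realize physically, and gave numerical evidence for a Gabor substitute; see also [3]. Optimal or nearly optimal dependence on the SNR is also known for other designed matrices [18, 19], and for signals with a prescribed exponential power profile [12, 15].

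Here neither the matrix nor the power profile is designed. Diffraction supplies the coupling, and the power profile is synthesized from the data after they are recorded. We borrow the advancing decoding front from [9, 16], and power shaping from [12, 15]. The view of resolution as a question of information goes back to Toraldo di Francia [20].

Section 2 describes the model and the method. Section 3 states the main results and proves them from four lemmas. The lemmas are proved in Sections 4–7, and Section 8 concludes.

## 2. Point scatterers and synthetic apodization

We use the Born and paraxial model of [11]. The pixels are $\mathbf r_j\in\ell\{0,\dots,\sqrt N-1\}^2$. The $k$-th illumination equals $e^{\imath\theta_{kj}}$ at $\mathbf r_j$, where the $\theta_{kj}$ are known, independent and uniform on $[0,2\pi]$. In place of randomly located sensors we take a regular array of $n=L^2$ sensors at $Al/L$, $l\in\{1,\dots,L\}^2$.

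Let $u_j=(x_j,y_j)$ be $\mathbf r_j$ measured in Rayleigh lengths. The $u_j$ form a grid of spacing $1/F$ in $[0,B)^2$, where $B=\sqrt N/F$. The quadratic Fresnel phases can be absorbed into the data and into $\theta_{kj}$ without changing any distribution. This leaves
$$\Phi_{(k,l),j}=\frac1{\sqrt{np}}\,e^{-2\pi\imath\, l\cdot u_j/L}\,e^{\imath\theta_{kj}}.\tag{6}$$

Coordinates are taken modulo $L$, and $|x|$ then denotes the distance to $L\mathbb Z$. The cells are $Q_b=b+[0,1)^2$, $b\in\mathbb Z_L^2$. We call $L-B$ the *margin*. A positive margin means that the sensors are slightly denser than the Nyquist rate of the object field.

We identify pixels with their positions, and write $(fZ)_j=f(u_j)Z_j$. Let $f(u)=\sum_{|l'|_\infty\le r}\hat f_{l'}e^{2\pi\imath l'\cdot u/L}$. Extend $Y$ by zero and set $(f*Y)_{k,l}=\sum_{l'}\hat f_{l'}Y_{k,l-l'}$. Then $\|f*Y\|_2\le\|f\|_\infty\|Y\|_2$, and (6) gives
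$$(f*\Phi Z)_{k,l}=(\Phi(fZ))_{k,l},\qquad l\in\Omega_r:=\{r+1,\dots,L-r\}^2.\tag{7}$$
Thus, by giving up a thin rim of sensors, we obtain the data of the apodized object $fX$.

Fix $\varepsilon\in(0,1)$. For large $L$, choose $r\in4\mathbb N$ with $\varepsilon L/80\le r\le\varepsilon L/40$. For $1\le w\le L/4$ we use a window of Dolph–Chebyshev type [7],
$$q(x)=\left[\frac1{r+1}\,U_r\!\left(\frac{\cos(\pi x/L)}{\cos(\pi w/L)}\right)\right]^2,\qquad q_a(x,y)=q(x-a),\tag{8}$$
where $U_r$ is the Chebyshev polynomial of the second kind. This is a trigonometric polynomial of degree $r$.

The window is large on the strip $|x-a|\le w$, and it falls off within a distance of order $1/w$, far below the Rayleigh length. Moving it by $1/w$ therefore exposes only a few new objects.

The method uses iterative hard thresholding [4]. Let $\mathcal T_\tau$ set to zero all entries of modulus at most $\tau$. One *step* with data $Y'$ is
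$$Z\mapsto\mathcal T_\tau\big(Z+\Phi^*W(Y'-\Phi Z)\big).\tag{9}$$
The diagonal sensor taper $W$ and the constant $\eta=\eta(\varepsilon)$ are deterministic and are supplied by Lemma 2.

**Swept Thresholding** (with $w$ an integer).

1. For $a=-2w,\,-2w+1/w,\dots$ up to $B$, perform $\lceil3/\eta\rceil$ steps with $Y'=q_a*Y$ and $\tau=DX_{\min}$, where $D$ bounds the dynamic range. Call the result $\hat Z_a$. At the first position start from $0$. Afterwards start from $(q_a/q_{a'})\hat Z_{a'}$ restricted to $|x-a'|\le w$, where $a'=a-1/w$.
2. Put $X^0_j=(\hat Z_a)_j/q_a(u_j)$ with $a=\lfloor x_j\rfloor$.
3. Starting from $X^0$, perform $\lceil\eta^{-1}\log p\rceil$ steps with $Y'=Y$ and $\tau=\eta X_{\min}/2$. Return the minimizer $\hat X$ of $\|W^{1/2}(Y-\Phi Z)\|_2$ on the resulting support.

The cost is $O(wL+\log p)$ convolutions and multiplications by $\Phi$ and $\Phi^*$, and one least squares problem.

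## 3. Main results for point objects

Write $\Lambda=\log(eF^2/p)$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C_0$ with the following property. Let $0\le\kappa\le(1-\varepsilon)p$, $D\ge1$ and*
$$w=\big\lceil C_0\log^2(eD)\,(1+\kappa\Lambda/p)\big\rceil .\tag{10}$$
*Suppose*
$$C_0\log N\le p\le F^2\le N,\qquad n\le N,\qquad L-B\ge4w.\tag{11}$$
*Let $S$ be a fixed set of pixels such that*
$$\#(S\cap R)\le\kappa\,\mathrm{area}(R)+\frac{p}{C_0\Lambda}\tag{12}$$
*for every axis-parallel rectangle $R$ with sides at most $1$. Suppose finally that*
$$X_{\min}\ge\sigma e^{w}\sqrt{\log N}.\tag{13}$$
*Then with probability at least $1-1/N$, for every $X$ with support $S$ and $X_{\min}\le|X_j|\le DX_{\min}$ on $S$, Swept Thresholding gives*
$$\operatorname{supp}\hat X=S,\qquad\|\hat X-X\|_\infty\le C_0\,\sigma\sqrt{\log N}.$$

**Remark 1.** Condition (12) allows $\kappa$ objects per cell, together with arbitrary small clusters. For example, if $p\ge(8C_0\Lambda)^2$, it holds for every set with at most one point in each square of a grid of mesh $\kappa^{-1/2}$. Objects may occupy adjacent pixels.

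**Remark 2.** For bounded $D$ we have $e^w\le C(eF^2/p)^{C\kappa/p}$. This is polynomial in $F$, with a bounded exponent however many objects share a cell. The factor is needed only for localization. It does not appear in the final error.

*Proof.* The constants $c,C$ depend only on $\varepsilon$, and $C_0$ is chosen last. We write $o(1)$ for a quantity that tends to zero as $C_0\to\infty$, uniformly in everything except $\varepsilon$. The proof rests on three lemmas.

**Lemma 1.** *The window (8) has the following properties.*

1. *If $|x|\le w$, then $\max\{1,\tfrac14e^{c\sqrt{w(w-|x|)}}\}\le q(x)\le e^{w/5}$.*
2. *If $|x|>w$, then $0\le q(x)\le\min\{1,C/(w(|x|-w))\}$.*
3. *The function $\log\max\{q,1\}$ is $w$-Lipschitz.*

Let $k_*=\lfloor c_1p/\Lambda\rfloor$, with $c_1$ as in the next lemma. By (11), $k_*\ge c_1p/(2\Lambda)\ge1$ for large $C_0$. A set $V\supset S$ is *admissible* if $V\setminus S$ has at most $2k_*$ pixels in each cell. A vector is *clean* if it has at most $k_*$ nonzero entries outside $S$ in each cell. Put $\|Z\|_\square=\max_b\|1_{Q_b}Z\|_2$.

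**Lemma 2.** *There are constants $\eta,c_1\in(0,1/4)$ depending only on $\varepsilon$, weights $0\le W_l\le C$ vanishing outside $\Omega_r$, and a norm $\|\cdot\|_*$ with the following properties. The norm is monotone in the moduli of the entries, and $\|Z\|_\square\le\|Z\|_*\le C\|Z\|_\square$. Under (11) and (12), with probability at least $1-N^{-2}$, the matrix $H=\Phi^*W\Phi$ satisfies*
$$4\eta I\preceq H_{VV}\preceq I,\qquad\|1_V(I-H)Z\|_*\le(1-2\eta)\|Z\|_*\tag{14}$$
*for all admissible $V$ and all $Z$ supported in $V$.*

**Lemma 3.** *Assume (14). Let $Z$ be supported in $S$, and let $|\nu_j|\le\eta\tau$ for $j\notin S$. Put*
$$\zeta_j=\min\{|Z_j|,\tau\}\,1_{\{|Z_j|<\tau/\eta\}},\qquad\xi=\|\zeta\|_*+2\|1_S\nu\|_*.$$
*Suppose that $Z^0$ is clean and that $\|Z^0-Z\|_*$ and $\xi/\eta$ are both at most $\frac12\tau\sqrt{k_*}$. Then the iterates $Z^{t+1}=\mathcal T_\tau(Z^t+H(Z-Z^t)+\nu)$ are clean, and*
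$$\|Z^t-Z\|_*\le(1-\eta)^t\|Z^0-Z\|_*+\xi/\eta .$$

Normalize $X_{\min}=1$ and fix illuminations for which (14) holds. Since $W$ vanishes outside $\Omega_r$, identity (7) shows that the iteration at position $a$ is that of Lemma 3, with
$$Z=q_aX,\qquad\nu=\nu_a=\Phi^*W(q_a*E),\qquad\tau=D.$$

*The noise.* Each entry of $\nu_a$ is Gaussian with standard deviation at most $C\sigma e^{w/5}$. There are at most $wL\le N$ positions. By (13), with probability at least $1-N^{-2}$ we have $\|\nu_a\|_\infty\le Ce^{-4w/5}$ for all $a$. By (10) and (12), each cell holds at most $wk_*$ objects. Hence
$$\|\nu_a\|_\infty=o(1),\qquad\|1_S\nu_a\|_*=o(1)\sqrt{k_*}.$$

*The edges of the strip.* Let $d_0=C\log^2(eD)/w$ with $C\ge1$ sufficiently large, and set
$$f_a(u)=\min\Big\{1,\ \frac{d_0}{\big||x-a|-w\big|}\Big\}.$$
We claim that $\zeta\le Df_a1_S$. Outside the strip this follows from Lemma 1(2), which gives $q_a\le f_a$. Inside the strip, $\zeta_j\ne0$ forces $q_a(u_j)<D/\eta$. Lemma 1(1) then gives $w-|x_j-a|\le d_0$, so $f_a(u_j)=1$.

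For $0<t<1$, the set $\{f_a^2>t\}$ meets a cell in at most four rectangles, of total area at most $4d_0/\sqrt t$. Integrating (12) over $t$ gives
$$\sum_{j\in S\cap Q_b}f_a(u_j)^2\le8\kappa d_0+\frac{4p}{C_0\Lambda}\le\frac{Cp}{C_0\Lambda}.$$
Therefore
$$\|f_a1_S\|_*=o(1)\sqrt{k_*},\qquad\xi=o(1)D\sqrt{k_*}.\tag{15}$$

*The sweep.* We prove by induction that $\hat Z_a$ is clean and
$$\|\hat Z_a-q_aX\|_*\le\tfrac18D\sqrt{k_*}.\tag{16}$$
At $a=-2w$ the strip lies in the margin. The starting vector $0$ therefore has error $|q_aX|\le Df_a1_S$.

At a later position, Lemma 1(3) gives $q_a/q_{a'}\le e$ on the previous strip. Outside the previous strip, parts (2) and (3) give $q_a\le ef_a$. The starting vector $Z^0$ is thus clean, and entrywise
$$|Z^0-q_aX|\le e\,|\hat Z_{a'}-q_{a'}X|+eDf_a1_S.$$

In both cases the initial error is at most $(e/8+o(1))D\sqrt{k_*}\le\frac12D\sqrt{k_*}$. By Lemma 3 and (15), the error after $\lceil3/\eta\rceil$ steps is at most $(e^{-3}/2+o(1))D\sqrt{k_*}$. This proves (16).

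Each cell of $X^0$ is read from a single position $a$, and $q_a\ge\frac14e^{cw}$ on that cell. Hence $X^0$ is clean. Since $w\ge C_0\log(eD)$,
$$\|X^0-X\|_*\le CDe^{-cw}\sqrt{k_*}=o(1)\sqrt{k_*}.\tag{17}$$

*Exact localization.* Let $G=W^{1/2}\Phi$, and let $X^\circ$ be the weighted least squares solution on $S$. With $\dagger$ denoting the pseudo-inverse,
$$X^\circ_S-X_S=G_S^\dagger W^{1/2}E,\qquad\nu^\circ:=\Phi^*W(Y-\Phi X^\circ)=G^*(I-G_SG_S^\dagger)W^{1/2}E.$$
By (14), $\|G_S^\dagger\|\le C$. So all entries of both vectors are Gaussian with variance at most $C\sigma^2$. With probability at least $1-N^{-2}$, they are all at most $C\sigma\sqrt{\log N}\le Ce^{-w}$ in modulus. In particular $|X_j^\circ|\ge1/2$ on $S$, and (17) gives $\|X^0-X^\circ\|_*=o(1)\sqrt{k_*}$.

The iteration in stage 3 is that of Lemma 3 with $Z=X^\circ$, $\nu=\nu^\circ$ and $\tau=\eta/2$. Here $\zeta=0$ and $\nu^\circ$ vanishes on $S$, so $\xi=0$. The last iterate is therefore within $\tau\sqrt{k_*}/p<\tau$ of $X^\circ$ in every entry. Its nonzero entries exceed $\tau$, and so do those of $X^\circ$. Hence its support is $S$, and $\hat X=X^\circ$.

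The three exceptional events do not depend on the amplitudes, and their total probability is at most $3N^{-2}\le1/N$. ∎

We next specialize to randomly placed objects, as in [11].

**Corollary 1.** *For every $\varepsilon\in(0,1)$ and $D\ge1$ there is $C$ with the following property. Suppose*
$$m\le N,\qquad p\ge C\log^2N,\qquad C\log N\le L-B\le\varepsilon L/8.$$
*Let $S$ be a uniformly random set of $s$ pixels, with arbitrary complex amplitudes of modulus between $X_{\min}$ and $DX_{\min}$. If (5) holds, then with probability at least $1-2/N$, Swept Thresholding finds $S$ and $\|\hat X-X\|_\infty\le C\sigma\sqrt{\log N}$.*

*Proof.* Chernoff's bound remains valid for sampling without replacement [13]. Thus, if $T=\sum_{j\in S}t_j$ with fixed $0\le t_j\le t_*$, then for $0<\alpha\le1$,
$$\mathbb P\big[T>(1+\alpha)\,\mathbb ET+C_\alpha t_*\log N\big]\le N^{-3}.\tag{18}$$

A rectangle $R$ as in (12) contains at most $F^2\mathrm{area}(R)+3F$ pixels. Its expected number of objects is at most $(s/B^2)\,\mathrm{area}(R)+3p/F$. Put $\kappa=(1+\varepsilon/4)s/B^2$, so that $\kappa\le(1-\varepsilon/2)p$.

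Rectangles determine at most $N^2$ sets of pixels. By (18), with probability at least $1-1/N$, each rectangle contains at most $\kappa\,\mathrm{area}(R)+6p/F+C_\varepsilon\log N$ objects. Since $F\ge\sqrt p$ is large and $\Lambda\le\log(eF^2)\le\log(eN)$, this implies (12).

Finally, $N/m\le F^2/p\le2N/m$ and $\kappa/p\le2s/m$. Hence $w=O(1+(s/m)\log(eN/m))$, and Theorem 1 applies with $\varepsilon/2$ in place of $\varepsilon$. ∎

Our second result identifies the exact noise threshold for amplitudes $\pm1$. The method is a successive version of the One-Step Thresholding analyzed in [11], with the matched filter replaced by a minimum variance filter.

Assume that $FL$ is an integer, and put $M=\sqrt N$, $\beta=s/(pB^2)$ and $\gamma=\beta/\sigma^2$. Let $g(x)=L^{-1/2}(e^{-2\pi\imath lx/L})_{l=1}^L$, and let $U(x)$ be the diagonal unitary matrix with $U(x)g(x')=g(x+x')$. The columns of (6) are
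$$\Phi_j=\vartheta_j\otimes g(x_j)\otimes g(y_j),\qquad\vartheta_j=p^{-1/2}(e^{\imath\theta_{kj}})_{k=1}^p.$$
Define
$$\Sigma_t=I+\frac\gamma F\sum_{i=1}^tg(i/F)g(i/F)^*,\qquad\phi_t=g(0)^*\Sigma_t^{-1}g(0),\qquad h=\Sigma_M^{-1}g(0)/\phi_M,$$
and $h_j=\vartheta_j\otimes U(x_j)h\otimes g(y_j)$.

**Successive Thresholding.** Order the pixels so that $x_j$ is nondecreasing. For $j=1,\dots,N$ compute
$$v_j=\operatorname{Re}\,h_j^*\Big(Y-\sum_{i<j}\hat X_i\Phi_i\Big).$$
Set $\hat X_j=\operatorname{sign}v_j$ if $|v_j|>\tau$, and $\hat X_j=0$ otherwise.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C_1$ with the following property. Let $X$ be as in Proposition 1, let $FL$ be an integer, and suppose*
$$p\ge C_1\log^2N,\qquad\min\{F,\,L-B\}\ge C_1\log(2+\mathrm{SNR}),\qquad L-B\le L/C_1.\tag{19}$$
*Put $\Gamma=\sqrt{\log N}+\sqrt{\log s}$ and $\tau=\dfrac{(1+\varepsilon/8)\sqrt{\log N}}{(1+\varepsilon/4)\Gamma}$. If*
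$$m\log(1+\mathrm{SNR})\ge(1+\varepsilon)\,s\,\Gamma^2,\tag{20}$$
*then Successive Thresholding returns $X$ with probability at least $1-4N^{-\varepsilon^2/64}$.*

**Remark 3.** If $\log s=o(\log N)$, then $\Gamma^2\sim\log(N/s)$, and (20) matches (4). For a fixed ratio $s/m$, the threshold is then $\mathrm{SNR}=N^{s/m+o(1)}$, for polynomial-time and unrestricted methods alike. Because the amplitudes are discrete, $s$ may exceed $m$.

*Proof.* Let $P(x)=h^*g(x)$, so that $P(0)=1$. We use the following bound.

**Lemma 4.** *Let $0<\alpha\le1/2$. If (19) holds with $C_1\ge C_1(\alpha)$, then $\gamma\phi_M\ge(1-\alpha)\log(1+\gamma)$, and $|P(i/F)|\le4$ for $0\le i\le M$.*

We have $h_j^*\Phi_i=(\vartheta_j^*\vartheta_i)\,P(x_i-x_j)\,g(y_j)^*g(y_i)$, and in particular $h_j^*\Phi_j=1$. If the decisions before $j$ are correct, then $v_j=X_j+\xi_j$, where
$$\xi_j=\operatorname{Re}\Big(\sum_{i>j}X_i\,h_j^*\Phi_i+h_j^*E\Big).$$
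The variables $\xi_j$ do not involve the decisions, so it suffices to bound them.

Given $X$ and $\vartheta_j$, the phases $\theta_{ki}-\theta_{kj}$ with $i>j$ are independent and uniform. Since $\mathbb Ee^{t\cos\theta}\le e^{t^2/4}$, for $t>0$ we get
$$\mathbb P[\pm\xi_j\ge t\mid X]\le e^{-t^2/V_j},\tag{21}$$
where
$$V_j=\frac1p\sum_{i\in S,\,i>j}|P(x_i-x_j)|^2\,|g(y_j)^*g(y_i)|^2+\sigma^2\|h\|_2^2.$$

Each pixel belongs to $S$ with probability $\beta p/F^2$. Also $F^{-1}\sum_{i=1}^{FL}g(i/F)g(i/F)^*=I$. Summing first over $y_i$, we obtain
$$\mathbb EV_j\le\frac\beta F\sum_{i=0}^M|P(i/F)|^2+\sigma^2\|h\|_2^2=\frac\beta F+\sigma^2h^*\Sigma_Mh=\frac\beta F+\frac\beta{\gamma\phi_M}.$$

Now $\beta=(L/B)^2s/m$ and $\mathrm{SNR}\le\gamma\le2\,\mathrm{SNR}$. For large $C_1$, Lemma 4, (19) and (20) give
$$\mathbb EV_j\le\frac{1+4\alpha}{(1+\varepsilon)\Gamma^2}.$$
The terms of the sum in $V_j$ are at most $16/p$, and $\Gamma^2\le4\log N$. Choose $\alpha$ small and then $C_1$ large. By (18), with probability at least $1-1/N$,
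$$V_j^{-1/2}\ge(1+\varepsilon/4)\Gamma\quad\text{for all }j.$$

On this event,
$$\tau V_j^{-1/2}\ge(1+\tfrac\varepsilon8)\sqrt{\log N},\qquad(1-\tau)V_j^{-1/2}\ge\sqrt{\log s}+\tfrac\varepsilon8\sqrt{\log N}.$$
By (21), the probability that $|\xi_j|>\tau$ for some $j\notin S$ is at most $2N^{-\varepsilon/4}$. The probability that $-X_j\xi_j\ge1-\tau$ for some $j\in S$ is at most $N^{-\varepsilon^2/64}$. Outside these events every decision is correct, by induction on $j$. ∎

## 4. Window bounds: proof of Lemma 1

Let $0\le x\le L/2$ and $t=\cos(\pi x/L)/\cos(\pi w/L)$. Then
$$t^2-1=\frac{\sin(\pi(w-x)/L)\,\sin(\pi(w+x)/L)}{\cos^2(\pi w/L)}.$$
Since $w\le L/4$, the quantity $|t^2-1|$ is comparable to $|w^2-x^2|/L^2$, with absolute constants.

For $x>w$, write $t=\cos\varphi$. Then $U_r(t)=\sin((r+1)\varphi)/\sin\varphi$, so $|U_r(t)|\le\min\{r+1,(1-t^2)^{-1/2}\}$. This proves (2).

For $x\le w$, write $t=\cosh\varphi$ with $\varphi\ge0$. Then $\sinh\varphi\le\tan(\pi w/L)\le4w/L\le1$, so $\varphi$ is comparable to $\sqrt{w^2-x^2}/L$. Moreover,
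$$\frac{U_r(t)}{r+1}=\frac1{r+1}\sum_{i=0}^r\cosh((r-2i)\varphi).$$
The mean of $|r-2i|$ is at least $r/2$. By convexity, the right side lies between $\cosh(r\varphi/2)$ and $e^{r\varphi}$. Since $2r\varphi\le8rw/L\le w/5$, this proves (1).

All zeros of $U_r$ lie in $(-1,1)$. Hence $U_r'/U_r$ decreases on $[1,\infty)$, starting from the value $r(r+2)/3$. For $x\le w$ it follows that
$$|(\log q)'(x)|\le\frac{2r(r+2)}3\cdot\frac\pi L\cdot\frac{4w}L\le w.$$
Since $q(w)=1$ and $q\le1$ outside the strip, (3) follows. ∎

## 5. Restricted isometry bound: proof of Lemma 2

Let $L'=L-4r$ and $g_j=\frac1{L'}(e^{-2\pi\imath l\cdot u_j/L})_{l\in\Omega_{2r}}$. Let $\Psi$ have the unit columns $\vartheta_j\otimes g_j$. Thus $\Psi$ is $L/L'$ times the restriction of $\Phi$ to the sensors in $\Omega_{2r}$. We first bound $\Psi$ on blocks of boundedly many cells, and then patch the blocks together.

### 5.1. A large sieve bound

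We claim that
$$\Big\|\sum_{j\in S}g_jg_j^*\Big\|\le(1-3\varepsilon/4)\,p.\tag{22}$$
The argument is in the style of [10]. Let $f$ be a trigonometric polynomial with frequencies in $\Omega_{2r}$, and let $0<\delta<1/2$. Dividing its coefficients by the appropriate sinc factors, we write $f(u)$ as the average of a polynomial $\tilde f$ over the square of side $\delta$ centered at $u$. Here $\|\tilde f\|_{L^2}\le(\pi\delta/\sin\pi\delta)^2\|f\|_{L^2}$. By Jensen's inequality and (12),
$$\sum_{j\in S}|f(u_j)|^2\le\Big(\kappa+\frac p{C_0\delta^2}\Big)\Big(\frac{\pi\delta}{\sin\pi\delta}\Big)^4\int_{[0,L]^2}|f|^2 .$$

The norm in (22) is therefore at most $(L/L')^2$ times the constant on the right. We have $(L/L')^2\kappa\le(1-4\varepsilon/5)p$. Taking $\delta$ small and then $C_0$ large proves (22).

### 5.2. A fixed set of columns

We need the lower spectral edge with the sharp constant. The following is a special case of the sharp matrix concentration theorem of Brailovskaya and van Handel [5, §2.3.2], which builds on [2].

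**Proposition 2.** *Let $\mathbf M=\mathbf M_0+\sum_i(e^{\imath\theta_i}T_i+e^{-\imath\theta_i}T_i^*)$ be $d\times d$, where $\mathbf M_0$ is self-adjoint and the $\theta_i$ are independent and uniform. Suppose $\|\mathbb E(\mathbf M-\mathbf M_0)^2\|\le1$. Suppose also that the matrices $T_i,T_i^*$ are mutually orthogonal in the Hilbert–Schmidt inner product, with Hilbert–Schmidt norms at most $v\le1$. Then with probability at least $3/4$, every eigenvalue of $\mathbf M$ lies within $Cv^{1/3}\log(8d)$ of the spectrum of*
$$\mathbf M_{\rm free}=\mathbf M_0\otimes1+\sum_i(T_i\otimes\mathsf c_i+T_i^*\otimes\mathsf c_i^*).$$
*Here $C$ is absolute and $(\mathsf c_i)$ is a free circular family.*

Fix $K$. Let $V$ be a set of at most $Kp$ pixels with $\|\sum_{j\in V}g_jg_j^*\|\le(1-\varepsilon/2)p$. We show that, for $p\ge p_0(\varepsilon,K)$,
$$\mathbb P\Big[\tfrac\varepsilon8\|Z\|_2\le\|\Psi_VZ\|_2\le3\|Z\|_2\ \text{ for all }Z\Big]\ge1-4e^{-cp},\tag{23}$$
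where $c$ does not depend on $K$.

Write $\Psi_V=\sum_{k,j}e^{\imath\theta_{kj}}A_{kj}$ with $A_{kj}=p^{-1/2}(\mathbf e_k\otimes g_j)\mathbf e_j^*$. We regard it as a map into $\mathbb C^p\otimes\operatorname{span}\{g_j:j\in V\}$, a space of dimension at most $Kp^2$.

Realize $\mathsf c_{kj}=\mathsf a_{kj}+\mathsf b_{kj}^*$, where the $\mathsf a$'s and $\mathsf b$'s are creation operators on the full Fock space. These are isometries with mutually orthogonal ranges. Then
$$\Psi_{\rm free}=\sum A_{kj}\otimes\mathsf a_{kj}+\sum A_{kj}\otimes\mathsf b_{kj}^* .$$
The first sum is an isometry, because $\sum A_{kj}^*A_{kj}=I$. The second has squared norm $\|\sum A_{kj}A_{kj}^*\|\le1-\varepsilon/2$. Hence the spectrum of $\Psi_{\rm free}^*\Psi_{\rm free}$ lies in $[\varepsilon^2/16,4]$.

Apply Proposition 2 with $v=p^{-1/2}$ to
$$\mathbf M=\begin{pmatrix}0&\Psi_V^*\\\Psi_V&I\end{pmatrix}.$$
For each eigenvalue $\mu$ of $\Psi_V^*\Psi_V$, including $\mu=0$, the root $z\le0$ of $z(z-1)=\mu$ is an eigenvalue of $\mathbf M$. By the Schur complement formula, each $z<1$ in the spectrum of $\mathbf M_{\rm free}$ satisfies $z(z-1)\in[\varepsilon^2/16,4]$.

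The error in Proposition 2 tends to zero as $p\to\infty$. So, for large $p$, the medians of both extreme singular values of $\Psi_V$ lie in $[\varepsilon/5,5/2]$. These singular values are $p^{-1/2}$-Lipschitz functions of $(\theta_{kj})$. A uniform angle is a $\sqrt{2\pi}$-Lipschitz function of a standard Gaussian. Gaussian concentration about the median now gives (23).

### 5.3. All admissible sets

Let $\mathcal N_b$ be the union of the cells $Q_{b+d}$ with $|d|_\infty\le J$, where $J=J(\varepsilon)$ is fixed in Section 5.4.

If $V$ is admissible and $c_1$ is small, then $V\cap\mathcal N_b$ contains at most $2k_*(2J+1)^2\le\varepsilon p/4$ pixels outside $S$. By (12) and (22), this set satisfies the hypotheses of (23) with $K=3(2J+1)^2$.

A cell has at most $4F^2$ pixels. For each $b$, the logarithm of the number of possible sets $V\cap\mathcal N_b$ is therefore at most
$$2(2J+1)^2k_*\log(2eF^2/k_*)\le2(2J+1)^2c_1\big(2+\log(2/c_1)\big)\,p.$$
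For small $c_1$ this is at most $cp/2$, with $c$ as in (23). There are $n\le N$ blocks, and $p\ge C_0\log N$. So with probability at least $1-N^{-2}$, the inequalities in (23) hold for all the sets $V\cap\mathcal N_b$ at once. We work on this event.

### 5.4. The taper

Let
$$\chi_1(x)=\left(\frac{\sin(\pi(r/2+1)x/L)}{(r/2+1)\sin(\pi x/L)}\right)^4,\qquad\chi(u)=\chi_1(x)\chi_1(y),$$
and put $\chi^b(u)=\chi(u-b)$. The polynomial $\chi$ has degree $r$ in each variable, and $\chi\ge1/2$ on $Q_0$. On $Q_d$ we have $\chi\le C\langle d\rangle^{-4}$, where $\langle d\rangle=(1+|d_1|)(1+|d_2|)$.

Let $Z$ be supported in an admissible $V$, and put $z_b=\|1_{Q_b}Z\|_2$. Splitting $\chi^bZ$ into its part in $\mathcal N_b$ and single cells, we get
$$\frac\varepsilon{16}z_b-C\sum_{|d|_\infty>J}\langle d\rangle^{-4}z_{b+d}\ \le\ \|\Psi\chi^bZ\|_2\ \le\ C\sum_d\langle d\rangle^{-4}z_{b+d},$$
with $C$ independent of $J$. Choose $J$ so that $C\sum_{|d|_\infty>J}\langle d\rangle^{-4}\le\varepsilon/32$. Young's inequality gives, for some $C_2=C_2(\varepsilon)\ge1$,
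$$(\varepsilon/32)^2\|Z\|_2^2\le\sum_b\|\Psi\chi^bZ\|_2^2\le C_2\|Z\|_2^2.\tag{24}$$

Define
$$W_l=\frac{L^4}{C_2L'^2}\sum_{l'\in\Omega_{2r}}|\hat\chi_{l'-l}|^2.$$
These weights vanish outside $\Omega_r$, and $W_l\le(L/L')^2\int\chi^2\le C$. By (7) and the orthogonality of characters on $\mathbb Z_L^2$,
$$H=\Phi^*W\Phi=C_2^{-1}\sum_b\chi^b\Psi^*\Psi\chi^b.\tag{25}$$
Thus (24) gives the first part of (14), with $4\eta=(\varepsilon/32)^2/C_2$.

### 5.5. The norm

By (25), for admissible $V$,
$$\|1_{V\cap Q_b}H1_{V\cap Q_{b'}}\|\le C\sum_{b''}\langle b-b''\rangle^{-4}\langle b'-b''\rangle^{-4}\le C\langle b-b'\rangle^{-4}.$$

Let $\omega_b$ equal $(1+|d_1|/J')^{-1}(1+|d_2|/J')^{-1}$ on $Q_{b+d}$, where $J'\ge1$. The ratio of its values on two cells at displacement $d$ differs from $1$ by at most $\langle d\rangle/J'$. The block Schur test gives
$$\|\omega_bH_{VV}\omega_b^{-1}-H_{VV}\|\le\frac C{J'}\sum_d\langle d\rangle^{-3}\le2\eta$$
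for a suitable $J'=J'(\varepsilon)$. Since $\|I-H_{VV}\|\le1-4\eta$, we obtain $\|\omega_b(I-H_{VV})\omega_b^{-1}\|\le1-2\eta$.

Set $\|Z\|_*=\max_b\|\omega_bZ\|_2$. The second part of (14) follows. Finally, $\omega_b=1$ on $Q_b$, and the squares of its values on the cells sum to at most $C$. Hence $\|Z\|_\square\le\|Z\|_*\le C\|Z\|_\square$. ∎

## 6. Thresholding bound: proof of Lemma 3

Suppose that $Z^t$ is clean and $\|Z^t-Z\|_*\le\frac12\tau\sqrt{k_*}$. Put $d=(I-H)(Z^t-Z)$, so that $Z^{t+1}=\mathcal T_\tau(Z+d+\nu)$.

If a pixel $j\notin S$ is retained, then $|\nu_j|\le\eta\tau<\eta|Z_j^{t+1}|$. Hence
$$|Z^{t+1}_j|\le|d_j|/(1-\eta),\qquad|d_j|>\tau/2.$$
Suppose that some cell contained $k_*$ such pixels. Adding them to $S\cup\operatorname{supp}Z^t$ would give an admissible $V$ with $\|1_Vd\|_*>\frac12\tau\sqrt{k_*}$, contrary to (14). So $Z^{t+1}$ is clean, and $V=S\cup\operatorname{supp}Z^t\cup\operatorname{supp}Z^{t+1}$ is admissible.

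If $j\in S$ is retained, its error is $|d_j+\nu_j|$. If it is discarded, its error is $|Z_j|$, and $|Z_j|\le|d_j+\nu_j|+\min\{|Z_j|,\tau\}$. The last term equals $\zeta_j$ when $|Z_j|<\tau/\eta$, and is at most $\eta|Z_j|$ otherwise. In all cases, entrywise,
$$|Z^{t+1}-Z|\le\frac{|1_Vd|}{1-\eta}+2|1_S\nu|+\zeta .$$

By (14) and the inequality $(1-2\eta)/(1-\eta)\le1-\eta$,
$$\|Z^{t+1}-Z\|_*\le(1-\eta)\|Z^t-Z\|_*+\xi\le\tfrac12\tau\sqrt{k_*}.$$
The lemma follows by induction. ∎

## 7. Interference bound: proof of Lemma 4

The proof combines translation invariance with the determinant chain rule familiar from successive cancellation [21]. We have
$$\Sigma_{t+1}=U(1/F)\Big(\Sigma_t+\frac\gamma Fg(0)g(0)^*\Big)U(1/F)^*,$$
and therefore
$$\det\Sigma_{t+1}=(1+\gamma\phi_t/F)\det\Sigma_t.\tag{26}$$

The sequence $\phi_t$ is nonincreasing, and $\Sigma_{FL}=(1+\gamma)I$. Write $\Delta=L-B$, so that $FL-M=F\Delta$. Taking logarithms in (26) and summing over $M\le t<FL$ gives
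$$\Delta\,\gamma\phi_M\ge\sum_{\mu}\log\frac{1+\gamma}{\mu},\tag{27}$$
where $\mu$ runs over the eigenvalues of $\Sigma_M$. Every term is nonnegative. We show that nearly $\Delta$ of the eigenvalues are close to $1$.

Use the window (8) with $\alpha$ in place of $\varepsilon$, with $w=\Delta/2$, and centered in the margin $[B,L]$. Let $\mathcal J$ be the set of points $i/F$ in the central interval of length $(1-\alpha/8)\Delta$. By Lemma 1, the window is at most $1$ on $[0,B]$ and at least $\frac14e^{c\Delta}$ on $\mathcal J$, where $c=c(\alpha)$.

We count the polynomials concentrated on $\mathcal J$ by Landau's trace argument [17]. Let $\tilde g$ be $g$ with its first and last $r$ coordinates deleted, and put $T=F^{-1}\sum_{x\in\mathcal J}\tilde g(x)\tilde g(x)^*$. The same sum over all $FL$ grid points is the identity. Hence $0\preceq T\preceq I$, and $\operatorname{tr}T\ge(1-\alpha/4)\Delta$ for large $\Delta$.

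We have $|\tilde g(x)^*\tilde g(x')|\le\min\{1,1/|x-x'|\}$. Counting pairs by their distance gives
$$\operatorname{tr}(T-T^2)=\frac1{F^2}\sum_{x\in\mathcal J,\ x'\notin\mathcal J}|\tilde g(x)^*\tilde g(x')|^2\le\frac2{F^2}\sum_{i\ge1}\min\{i,F\Delta\}\min\Big\{1,\frac{F^2}{i^2}\Big\}\le C\log\Delta.$$
The number of eigenvalues of $T$ in $[1/2,1]$ is at least $\operatorname{tr}T-2\operatorname{tr}(T-T^2)$. For large $\Delta$ this is at least $(1-\alpha/2)\Delta$.

Let $z$ lie in the span of the corresponding eigenvectors. The product of $z^*\tilde g(x)$ with the window has the form $z'^*g(x)$, where $z'\in\mathbb C^L$ depends linearly on $z$. The bounds on the window give
$$\frac1F\sum_{i=1}^M|z'^*g(i/F)|^2\le\|z\|_2^2,\qquad\|z'\|_2^2\ge\tfrac1{32}e^{2c\Delta}\|z\|_2^2.$$
By the min-max principle, at least $(1-\alpha/2)\Delta$ eigenvalues of $\Sigma_M$ satisfy $\mu\le1+32\gamma e^{-2c\Delta}$. By (19), each of them has
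$$\log\mu\le\frac\alpha2\cdot\frac\gamma{1+\gamma}\le\frac\alpha2\log(1+\gamma).$$
Inserting this in (27) proves $\gamma\phi_M\ge(1-\alpha)\log(1+\gamma)$.

For the second claim, recall that $P(0)=1$, and let $1\le i\le M$. On one side of $i$ there are $t\ge(M-1)/2$ consecutive indices of $\{1,\dots,M\}$. Dropping the other terms of $\Sigma_M$, and using translation and complex conjugation, we get $g(i/F)^*\Sigma_M^{-1}g(i/F)\le\phi_t$. By the Cauchy–Schwarz inequality, $|P(i/F)|^2\le\phi_t/\phi_M$.

By (26) and monotonicity,
$$(t+1)\log(1+\gamma\phi_t/F)\le\log\det\Sigma_{t+1}\le L\log(1+\gamma).$$
Since $t+1\ge FL/4$ and $F\ge4\log(1+\gamma)$, it follows that $\gamma\phi_t\le8\log(1+\gamma)$. Hence $|P(i/F)|^2\le8/(1-\alpha)\le16$. ∎

## 8. Conclusion

With $p$ random illuminations, an under-resolved aperture can localize almost $p$ objects per Rayleigh cell, exactly and in polynomial time. This is almost one object per datum. The required signal-to-noise ratio has the form dictated by information theory, and for amplitudes $\pm1$ and $s=N^{o(1)}$ its exponent is exactly optimal.

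As in [11], the objects lie on the grid and the illumination varies at the pixel scale, so superresolution refers to the receiving aperture. The proofs use an empty margin, from which the sweep starts, and an even spread of the objects. The constants are large and have not been optimized. We have not determined the sharp noise exponent for unknown continuous amplitudes, or for $s$ a fixed power of $N$.
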